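# Compression Error Accumulates in the Worst Case: Tight Bounds for Following Full-Precision SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-bit adaptors such as LoCo aim to keep compressed training within $O(\eta)$ of full-precision training, where $\eta$ is the step size. We determine how closely any protocol can do so when each node sends $p$ bits per coordinate per step. We consider $T$ steps of SGD on $L$-smooth, $G$-Lipschitz losses, with a fixed number $N\ge2$ of nodes, $1/T\le\eta L\le1/36$ and $4\le p<T$. For worst-case sequences of convex losses in dimension $d\gtrsim p^2T$, the optimal distance is $\Theta(\eta G2^{-p}\sqrt{\eta LT})$ for deterministic protocols and $\Theta(\eta G2^{-p}\,\eta L\sqrt T)$ for randomized ones. Error feedback attains the first rate, and a new debiased version attains the second. For nonconvex losses and $16NT\le d\le e^{\eta LT/120}$, staying within $\eta G$ takes $\Theta(\eta LT)$ bits per coordinate per step, even with i.i.d. data. The lower bounds allow arbitrary interaction, unlimited memory and advance knowledge of all local losses.

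## 1 Introduction

Large models are trained on many nodes that exchange gradients at every step. To reduce this traffic, the gradients are quantized to a few bits. Error feedback [2] limits the damage by adding each rounding error to the next message.

The LoCo adaptor of Xie, Lin, Toh and Zhou [1] brings this idea to sharded training with 4-bit gradients. Its analysis rests on a non-accumulation property, Eqn. (6) of [1]: the sum of the transmitted updates stays within $O(\eta)$ of the sum of the computed ones. The discussion after Theorem 1 of [1] concludes that the compressed run stays close to the original SGD run. This would be much stronger than a convergence rate, since it would make compression nearly invisible in the trained weights.

However, both sums in that property use gradients evaluated along the *compressed* run. Full-precision SGD evaluates its gradients elsewhere. The distance between the two runs is therefore a separate question, as is the best distance that any adaptor could achieve.

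**Contribution.** We answer both questions for $L$-smooth, $G$-Lipschitz losses, with $N\ge 2$ fixed, $1/T\le\eta L\le1/36$ and $4\le p<T$.

First, on worst-case convex losses in dimension $d\gtrsim p^2T$, every deterministic protocol can be forced to end at distance $\Omega(\eta G2^{-p}\sqrt{\eta LT})$ from SGD. Classical error feedback matches this bound. No moving average, reset rule or larger buffer improves its order.

Second, randomization helps on the same class. We debias error feedback and obtain distance $O(\eta G2^{-p}\,\eta L\sqrt T)$, and we prove that this is optimal. At the usual scaling $\eta L=T^{-1/2}$, the $O(\eta)$ guarantee is thus achievable with four bits on average, whereas deterministic protocols need $\frac14\log_2T-O(1)$ bits.

Third, in the nonconvex i.i.d. setting of [1], with $16NT\le d\le e^{\eta LT/120}$, the necessary and sufficient bit-length is $\Theta(\eta LT)$.

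These results concern the distance between runs. We neither use nor dispute the stationarity rates of [1].

## 2 Preliminary and Related Work

### 2.1 Communication among Nodes

Node $n\in\{1,\dots,N\}$ holds losses $F^n_0,\dots,F^n_{T-1}:\mathbb R^d\to\mathbb R$, one per minibatch. Full-precision SGD is
$$\theta_0=0,\qquad \theta_{k+1}=\theta_k-\eta\nabla F_k(\theta_k),\qquad F_k=\frac1N\sum_{n}F^n_k .$$
Norms are Euclidean, $\mathbb B(r)$ is the centered ball of radius $r$, and $h:=\eta L$.

In a *protocol*, the nodes write bits on a public board. The board determines who writes next and when to stop. Each bit may depend on the board and on all of the writer's losses, including future ones. The output $\theta^{\rm out}$ is a function of the board. In a randomized protocol, all of these may also depend on shared coins.

A protocol has *rate* $p$ if on every input each node writes at most $pdT$ bits, in expectation for randomized protocols. Its *error* is $(\mathbb E\|\theta^{\rm out}-\theta_T\|^2)^{1/2}$. Broadcasting weights computed from the messages is free. In particular, LoCo is a deterministic protocol of rate 4 for every choice of its hyperparameters.

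### 2.2 Error-feedback Compression

Analyses of error feedback [3, 4], including that of [1], use a *virtual iterate*: the model corrected by the residuals that have not yet been sent. They prove convergence rates, some of them tight [5].

With a single worker, Lin, Kostina and Hassibi [6] evaluate gradients at the virtual iterate, which then follows the unquantized run exactly. This is the closest positive result to ours. With two workers, nobody knows the virtual iterate, and our lower bounds give the price of this ignorance.

### 2.3 Lower Bounds and Reproducibility

Communication lower bounds in optimization [7, 8, 9, 10] concern finding some near-optimal or near-stationary point. They do not address reproducing a given run.

Ahn et al. [11] bound the deviation between two runs of an algorithm with an inexact oracle. There the errors come from the oracle, whereas our protocols choose their errors and may cancel them. Stability theory [12] gives upper bounds on the propagation of perturbations. In state estimation, a sensor that observes the state of a Lipschitz system needs a bit rate independent of the horizon [13]. Here no node observes the state.

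### 2.4 Challenges in Following the Full-Precision Run

A planar example shows that non-accumulation can itself force the two runs apart.

**Proposition 1.** *Let $1/T\le h\le1$, $s>0$ and $\omega=\eta/(2s)$. There is a convex $L$-smooth $f:\mathbb R^2\to\mathbb R$ with the following property. Suppose that $\tilde\theta_k=-\eta\sum_{i<k}\tilde g_i$ with $\tilde g_i\in s^{-1}\mathbb Z^2$, and that*
$$\Big\|\eta\sum_{i<k}\big(\tilde g_i-\nabla f(\tilde\theta_i)\big)\Big\|\le E\qquad\text{for all }k\le T .$$
*Then gradient descent on $f$ from $0$ satisfies $\|\tilde\theta_T-\theta_T\|\ge\omega\sqrt{hT}/8-2E-\omega$.*

See Appendix A.2 for the proof. LoCo with scale $s$ produces such grid updates when all nodes hold $f$. If it satisfies the non-accumulation property with $E=O(\eta)$, it therefore drifts by $\Omega(\eta\sqrt{\eta LT})$ as $\eta LT$ grows.

The minimizers of $f$ form a thin wedge, and the compressed run is pushed toward its wider part. A similar drift is known for anticorrelated noise [14]. The example exploits a fixed grid, so the main difficulty is to handle arbitrary protocols.

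## 3 Debiased Error Feedback

Let $\delta=16\eta G2^{-p}$. The nodes share a model $\tilde\theta_k$, and node $n$ keeps a residual $e^n_k\in\mathbb B(\delta)$. The virtual iterate is $\hat\theta_k=\tilde\theta_k-\frac1N\sum_ne^n_k$. We use the standard fact that $\mathbb B(r)$ has an $a$-net with at most $(1+2r/a)^d$ points.

### 3.1 Gradient Estimation at the Virtual Iterate

The nodes can publish $\hat\theta_k$ to any precision by successive *refinements*. In refinement $r\ge1$, each node rounds the still undescribed part of $e^n_k$ to a $2^{-r}\delta$-net of $\mathbb B(2^{1-r}\delta)$. This costs at most $3d$ bits. Subtracting the average description from $\tilde\theta_k$ gives public points with
$$\theta^{(0)}_k=\tilde\theta_k,\qquad\|\theta^{(r)}_k-\hat\theta_k\|\le2^{-r}\delta. \tag{1}$$
Refinements change neither the model nor the residuals. Stopping at a random depth gives an unbiased estimate of the gradient at $\hat\theta_k$.

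### 3.2 Communication and Model Update

> **Algorithm 1.** Choose $q\in\{0,\frac1{12}\}$ and set $\tilde\theta_0=e^n_0=0$. For $k=0,\dots,T-1$:
>
> **Step 1. Gradient estimation.** Toss a shared coin. With probability $1-q$, set $g^n_k=\nabla F^n_k(\tilde\theta_k)$. Otherwise draw a shared $r\ge1$ with probability $2^{-r}$, perform $r$ refinements, and set
> $$g^n_k=\nabla F^n_k(\tilde\theta_k)+\frac{2^r}{q}\Big(\nabla F^n_k(\theta_k^{(r)})-\nabla F^n_k(\theta_k^{(r-1)})\Big).$$
> **Step 2. Compression.** Let $v^n_k=e^n_k+\eta g^n_k$. Send its nearest point $\tilde v^n_k$ in a $\delta$-net of $\mathbb B(\eta G+2\delta)$, and keep $e^n_{k+1}=v^n_k-\tilde v^n_k$.
>
> **Step 3. Update.** Set $\tilde\theta_{k+1}=\tilde\theta_k-\frac1N\sum_n\tilde v^n_k$.
>
> Output $\tilde\theta_T$ if $q=0$. Otherwise output $\theta_T^{(r^*)}$ with $r^*=\lceil\frac12\log_2T\rceil$.

### 3.3 Discussion and Comparison

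For $q=0$ this is classical error feedback. For $q=1/12$ it uses variable-length messages and at most $7/6$ gradient evaluations per step on average. Step 1 is the randomized multilevel estimator of Rhee and Glynn [15]. Zukerman, Hamoud and Levy [16] use that estimator to debias a compressed gradient. We apply it to the *point at which the gradient is evaluated*, and leave the gradient's own rounding error to error feedback.

## 4 Optimal Tracking Guarantee

**Assumption 1 (Smoothness and boundedness).** Each $\nabla F^n_k$ is $L$-Lipschitz and has norm at most $G$.

**Assumption 2 (Parameters).** We have $N\ge2$ and $1/T\le h\le1/36$, and $p$ is an integer with $4\le p<T$.

**Assumption 3 (Convexity).** Each $F^n_k$ is convex.

Below, $c$ and $C$ are positive absolute constants. The upper bounds are proved in Appendix A.3, and the lower bounds in Appendices A.4 and A.5.

### 4.1 Deterministic Protocols on Convex Losses

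**Theorem 1.** *Under Assumptions 1–3:*

*(a) Algorithm 1 with $q=0$ has rate $p$ and error at most $32\,\eta G2^{-p}\sqrt{\eta LT}$.*

*(b) If $d\ge Cp^2(T+\log_2N)$, every deterministic protocol of rate $p$ has, on some admissible input, error at least*
$$\frac cN\,\eta G2^{-p}\sqrt{\eta LT}.$$

For fixed $N$, the two bounds match in $\eta,G,L,T$ and $p$. Keeping the error at $O(\eta G)$ requires $\frac12\log_2(\eta LT)-O(1)$ bits, so no fixed bit-length suffices for all horizons. The hard inputs form a finite family. Hence the bound also applies to i.i.d. sampling if the guarantee must hold on every sample path.

### 4.2 Randomized Protocols on Convex Losses

**Theorem 2.** *Under Assumptions 1–3:*

*(a) Algorithm 1 with $q=1/12$ has rate $p$ and error at most $592\,\eta G2^{-p}\,\eta L\sqrt T$. Moreover, $(\mathbb E\|\tilde\theta_k-\theta_k\|^2)^{1/2}\le\delta(1+36h\sqrt k)$ for every $k\le T$.*

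*(b) If $d\ge Cp^2(T+\log_2N)$, every randomized protocol of rate $p$ has, on some admissible input, error at least*
$$\frac cN\,\eta G2^{-p}\,\eta L\sqrt T.$$

Randomization thus reduces the optimal error by a factor of order $1/\sqrt{\eta L}$.

Both lower bounds make SGD perform table lookups. One node steers the model to a private address. The other nodes' losses copy the entry at that address into coordinates that later steps leave alone. The tables have entries at every spatial scale, so a protocol cannot profit from neglecting a few steps to describe the others more precisely.

### 4.3 Nonconvex Losses with I.I.D. Data

**Theorem 3.** *Under Assumptions 1 and 2:*

*(a) If $p\ge1.5\,\eta LT+4$, Algorithm 1 with $q=0$ has error at most $\eta G$.*

*(b) Let $16NT\le d\le e^{\eta LT/120}$. There is a distribution over losses satisfying Assumption 1, whose mean $f$ has $f(0)-\inf f\le G^2/L$, with the following property. If all $NT$ losses are drawn independently from it, every randomized protocol of rate $p\le\eta LT/2560$ has*
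$$\big(\mathbb E\|\theta^{\rm out}-\theta_T\|^2\big)^{1/2}>\frac{G}{28L}>\eta G .$$

The instance in (b) satisfies the smoothness, unbiasedness and boundedness assumptions of [1]. At the scaling $\eta=\Theta(\epsilon^2)$, $T=\Theta(\epsilon^{-4})$ used there, following SGD costs $\Theta(\epsilon^{-2})$ bits per coordinate per step.

### 4.4 Comparison of Low-Bit Methods

The table gives the distance to SGD on convex losses, in units of $\eta G2^{-p}$. The first two rows are the standard consequences of the nonexpansiveness of a gradient step [12]. Optimality is for fixed $N$ and large $d$.

| Method | Distance | At $\eta L=T^{-1/2}$ | Optimal among |
|---|---|---|---|
| Nearest rounding | $O(T)$ | $T$ | |
| Unbiased rounding | $O(\sqrt T)$ | $T^{1/2}$ | |
| Error feedback | $\Theta(\sqrt{\eta LT})$ | $T^{1/4}$ | deterministic protocols |
| Debiased error feedback | $\Theta(\eta L\sqrt T)$ | $1$ | all protocols |

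## 5 Conclusion

Keeping the sum of the rounding errors bounded does not keep compressed training close to full-precision training. In high dimension and for a fixed number of nodes, we found the optimal worst-case distance on convex losses and the order of the bit-length needed on nonconvex ones. The convex bounds leave a gap of a factor $N$. They also leave open the average case over i.i.d. data, low dimensions, and adaptive optimizers.

## Appendix A: Detailed Theoretical Analysis

We first state four lemmas and then derive the main results from them. The lemmas are proved in Appendix B.

### A.1 Auxiliary Lemmas

The first lemma is the smooth convex interpolation theorem of Taylor, Hendrickx and Glineur [17], stated for bounded sets.

**Lemma 1.** *Let $U$ be a bounded subset of a Euclidean space. Let $H:U\to\mathbb R$ be bounded, let $g:U\to\mathbb B(G)$, and suppose that for all $u,u'\in U$,*
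$$H(u)-H(u')-\langle g(u'),u-u'\rangle\ge\frac1{2L}\|g(u)-g(u')\|^2. \tag{2}$$
*Then some convex function on the whole space has an $L$-Lipschitz gradient of norm at most $G$ that equals $g$ on $U$.*

For $\ell\le\gamma J$, a *$(D,J,\ell,\gamma)$-hierarchy* is a set $Y$ of size $2^{\ell D}$ with partitions $\mathcal P_0,\dots,\mathcal P_{J-1}$, such that each cell of $\mathcal P_j$ has at most $2^{\gamma jD}$ points. The partitions need not be nested. Write $c_j(y)$ for the cell of $y$ in $\mathcal P_j$.

**Lemma 2.** *For integers $D\ge1$ and $J\ge2$, there is a $(D,J,J-2,4)$-hierarchy $Y\subset\mathbb B(2^J)\subset\mathbb R^D$ in which points in different cells of $\mathcal P_j$ are at distance at least $2^j$.*

In the *lookup problem* on a hierarchy, Alice holds $y=(y_1,\dots,y_m)\in Y^m$. Bob holds a table $\sigma$ of signs $\sigma_{k,j,c}\in\{\pm1\}$, indexed by $1\le k\le m$, $0\le j<J$ and $c\in\mathcal P_j$. The answer $z=z(y,\sigma)$ has entries
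$$z_{k,j}=\sigma_{k,j,c_j(y_k)}.$$
Let $A$ and $K$ bound the numbers of bits written by Alice and Bob, in expectation for randomized protocols. The next two lemmas assume
$$D\ge Jt,\qquad\text{where }M=mJ\text{ and }t=M+\log_2\big(M(K+M)\big). \tag{3}$$

**Lemma 3.** *Suppose that the protocol is deterministic and $A\le(\ell-\gamma-1)Dm$. Then there are inputs $(y,\sigma)$ and $(y,\sigma')$ with the same transcript such that $z(y,\sigma)\ge z(y,\sigma')$ entrywise, with strict inequality in at least $m$ entries.*

**Lemma 4.** *Let $y$ and $\sigma$ be uniform and independent. Every estimate $\hat z$ computed from the transcript and the shared coins satisfies*
$$\mathbb E\|\hat z-z\|^2\ge\frac{(\ell-2)m-A/D}{\gamma}-1.$$

### A.2 Proof of Proposition 1

Let $\kappa=(hT)^{-1/2}\le1$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(v)=\min\{\max\{v,0\},\omega\}$, and put
$$f(x,y)=\frac L4\big[\varphi(y-\omega-\kappa x)+\varphi(\omega-y-\kappa x)\big].$$
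This function is convex and $L$-smooth, and $(0,\omega)$ minimizes it. Gradient descent never increases the distance to a minimizer. So the first coordinate of $\theta_T$ is at most $\omega$.

Write $\tilde\theta_k=(\tilde x_k,\tilde y_k)$ and $X_k=-\eta\sum_{i<k}\partial_xf(\tilde\theta_i)$. Then $X_k$ is nondecreasing and $|X_k-\tilde x_k|\le E$.

If some $\tilde x_k$ exceeds $\omega/(2\kappa)$, then $\tilde x_T\ge\omega\sqrt{hT}/2-2E$. Otherwise, since $\tilde y_k\in2\omega\mathbb Z$, one of the two arguments of $\varphi$ is at least $\omega/2$ at every step. Then $X_T\ge\eta TL\kappa\omega/8=\omega\sqrt{hT}/8$. In both cases $\tilde x_T\ge\omega\sqrt{hT}/8-2E$. ∎

### A.3 Upper Bounds in Theorems 1–3

**Rate.** Suppose that all $\|e^n_k\|\le\delta$. By (1), $\|\theta_k^{(r)}-\theta_k^{(r-1)}\|\le3\cdot2^{-r}\delta$, so the correction term in Step 1 has norm at most $36L\delta$. Since $36h\le1$, we get $\|v^n_k\|\le\eta G+2\delta$, and hence $\|e^n_{k+1}\|\le\delta$.

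The net in Step 2 has at most $(5+2^{p-3})^d\le2^{(p-1)d}$ points. Refinements cost at most $q\cdot2\cdot3d\le d/2$ expected bits per step. The final refinements cost $3dr^*\le dT/2$, because $T\ge36$. So the rate is $p$.

Steps 2 and 3 give $\hat\theta_{k+1}=\hat\theta_k-\frac\eta N\sum_ng^n_k$. Let $\Delta_k=\hat\theta_k-\theta_k$, and note that $\Delta_0=0$ and $\|\tilde\theta_k-\hat\theta_k\|\le\delta$.

**Theorem 1(a).** This is a standard cocoercivity computation. Let $\xi=\nabla F_k(\tilde\theta_k)-\nabla F_k(\theta_k)$. Convexity and smoothness give $\langle\xi,\tilde\theta_k-\theta_k\rangle\ge\|\xi\|^2/L$. Since $\Delta_{k+1}=\Delta_k-\eta\xi$ and $\eta\le1/L$,
$$\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-\frac\eta L\|\xi\|^2+2\eta\delta\|\xi\|\le\|\Delta_k\|^2+h\delta^2 .$$
The error is therefore at most $\delta(1+\sqrt{hT})\le2\delta\sqrt{hT}$.

**Theorem 2(a).** Given the past, the expected correction in Step 1 is a telescoping series. By (1), it follows that the conditional mean of $g^n_k$ is $\nabla F^n_k(\hat\theta_k)$. The average of the $g^n_k$ has conditional variance at most $(36L\delta)^2$. The map $\theta\mapsto\theta-\eta\nabla F_k(\theta)$ is nonexpansive, so
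$$\mathbb E\|\Delta_{k+1}\|^2\le\mathbb E\|\Delta_k\|^2+(36h\delta)^2.$$
This gives the bound for $\tilde\theta_k$. The output is within $\delta/\sqrt T\le h\delta\sqrt T$ of $\hat\theta_T$. Its error is thus at most $37h\delta\sqrt T$.

**Theorem 3(a).** Smoothness alone gives $\|\Delta_{k+1}\|+\delta\le(1+h)(\|\Delta_k\|+\delta)$. The error is at most $\delta e^{hT}$, which is at most $\eta G$ when $p\ge1.5hT+4$. ∎

### A.4 Lower Bounds in Theorems 1 and 2

**Parameters.** Set
$$m=T-1,\qquad J=p+9,\qquad D=d-mJ,\qquad\rho=\frac{\eta G}{2N},\qquad\tau=2^{-J}\rho=\frac{\eta G2^{-p}}{1024N}.$$
Take the hierarchy of Lemma 2 and scale it by $\tau$. Then $Y\subset\mathbb B(\rho)$, $\ell=p+7$ and $\gamma=4$. Alice will simulate node 1 and Bob all other nodes, so we may take $A=pdT$ and $K=NpdT$.

We have $J\le4p$ and $M\le4pT$. For large $C$, the condition on $d$ gives $t\le4pT+\log_2N+3\log_2d$. It then gives $Jt\le d/2\le D$ and $(p+2)M\le d$. So (3) holds. Using also $p<T$,
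$$A\le(p+1)dm\le(p+2)Dm=(\ell-\gamma-1)Dm. \tag{4}$$

**A convex function that performs a lookup.** Let $w_j=2^j\tau/4$ and $\lambda=L/4$. Fix $k$ and define
$$\psi_k(y)=\big(w_j\sigma_{k,j,c_j(y)}\big)_{j<J}\in\mathbb R^J\qquad(y\in Y).$$
For $u=(y,x)$ in $U=Y\times\prod_j[-w_j,w_j]$, put
$$H(u)=\frac\lambda2\|u\|^2-\lambda\langle x,\psi_k(y)\rangle,\qquad g(u)=\lambda\big(y,\;x-\psi_k(y)\big).$$

We verify (2). The vectors $\psi_k(y)$ and $\psi_k(y')$ can differ only at levels with $2^j\tau\le\|y-y'\|$. Over those levels, $\sum w_j^2\le\|y-y'\|^2/12$. Therefore
$$|\langle x,\psi_k(y)-\psi_k(y')\rangle|\le\tfrac16\|y-y'\|^2,\qquad\|\psi_k(y)-\psi_k(y')\|^2\le\tfrac13\|y-y'\|^2 .$$
The left side of (2) equals
$$\frac\lambda2\|u-u'\|^2-\lambda\langle x,\psi_k(y)-\psi_k(y')\rangle\ge\frac\lambda3\|u-u'\|^2.$$
The right side is at most $\frac\lambda8(1+3^{-1/2})^2\|u-u'\|^2\le\frac\lambda3\|u-u'\|^2$.

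Moreover, $\sum_jw_j^2\le\rho^2/48$, so $\|g\|\le2\lambda\rho\le G$. Lemma 1 now gives a convex function $H_k$ satisfying Assumption 1, with $\nabla H_k=g$ on $U$. It depends only on Bob's input.

**The losses.** Fix a positive integer $\nu\le1/h$. Split the steps $1,\dots,m$ into $B=\lceil m/\nu\rceil$ consecutive blocks of length at most $\nu$. Write $\theta=(y,x_1,\dots,x_B)$ with $y\in\mathbb R^D$ and $x_b\in\mathbb R^J$, leaving any remaining coordinates unused. Let
$$\alpha=\eta\lambda\frac{N-1}N\in[h/8,h/4],\qquad y_0=y_{m+1}=0.$$

- For $0\le k\le m$, node 1 has the linear loss $\frac N\eta\langle(1-\alpha)y_k-y_{k+1},\,y\rangle$. Its gradient has norm at most $2N\rho/\eta=G$.
- At a step $k$ in block $b$, every other node has the loss $H_k(y,x_b)$.
- All remaining losses are zero.

By induction, the $y$-part of $\theta_k$ is $y_k$, and step $k$ in block $b$ performs
$$x_b\leftarrow(1-\alpha)x_b+\alpha\psi_k(y_k).$$
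This update keeps $x_b$ in the box $\prod_j[-w_j,w_j]$, so each $H_k$ is evaluated on $U$. At time $T$,
$$x_{b,j}=w_j\sum_{k\in\text{block }b}\alpha_kz_{k,j}, \tag{5}$$
where the weights do not depend on the input and satisfy $\alpha_k\ge\alpha(1-\alpha)^\nu\ge3\alpha/4\ge h/11$.

**Theorem 1(b).** Take $\nu=\lfloor1/h\rfloor$. Since $hm\ge1/2$, we have $B\le2hm+1\le4hm$. By (4), Lemma 3 gives two inputs with the same output.

Let $f_{b,j}$ count the steps $k$ in block $b$ at which their values of $z_{k,j}$ differ. Then $\sum f_{b,j}\ge m$. All the differences have the same sign. By (5), the two values of $x_{b,j}$ differ by at least $\frac{2h}{11}w_jf_{b,j}$.

Since $\sum_jw_j^{-2}\le25/\tau^2$, the Cauchy–Schwarz inequality gives
$$\sum_{b,j}w_j^2f_{b,j}^2\ge\frac{m^2\tau^2}{25B}\ge\frac{m\tau^2}{100h}.$$
The two final iterates are therefore at least $\tau\sqrt{hm}/55$ apart. On one of the two inputs, the error is at least half of this.

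**Theorem 2(b).** Take $\nu=1$ and uniform inputs. Then (5) reads $x_{k,j}=\alpha w_jz_{k,j}$, with $\alpha w_j\ge h\tau/32$. Define $\hat z_{k,j}$ by dividing the corresponding output coordinate by $\alpha w_j$. By Lemma 4 and (4), $\mathbb E\|\hat z-z\|^2\ge3m/4-1\ge m/2$. Hence
$$\mathbb E\|\theta^{\rm out}-\theta_T\|^2\ge\Big(\frac{h\tau}{32}\Big)^2\frac m2,$$
and some input has at least this mean squared error. ∎

### A.5 Lower Bound in Theorem 3

**The distribution.** Set $R=8NT$ and $D=d-R$, so that $R\le d/2\le D$. Write $\theta=(y,x)\in\mathbb R^D\times\mathbb R^R$. Let
$$Q=\lfloor e^{hT/40}\rfloor,\qquad Y=\big(\mathbb Z/(2Q+1)\mathbb Z\big)^D,\qquad\tau=\frac{\eta G}{3NQ\sqrt D},\qquad w=\frac G{L\sqrt R}.$$
A sample consists of three independent uniform objects: an increment $a\in\{-Q,\dots,Q\}^D$, an index $i\in\{1,\dots,R\}$, and a table $\sigma:Y\to\{\pm1\}$. Define
$$S(u)=\sum_{v\in\mathbb Z^D}\sigma\big(v\bmod(2Q+1)\big)\,\max\{1-4\|u-v\|^2,0\}^2,$$
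$$F(y,x)=-\frac{N\tau}\eta\langle a,y\rangle+\frac{Lw^2}3\sum_{r=1}^R\cos\frac{x_r}w-\frac{L\tau^2}{60}\,S\Big(\frac y\tau\Big)\sin\frac{x_i}\tau .$$

The supports of the summands of $S$ have disjoint interiors. Direct differentiation gives $|S|\le1$ and $\|\nabla S\|\le4$, and shows that $\nabla S$ is 32-Lipschitz. So the gradient of $S(u)\sin v$ has norm at most 5 and is 40-Lipschitz.

The three terms of $F$ therefore have smoothness constants at most $0$, $L/3$ and $2L/3$. Each has gradient norm at most $G/3$, so Assumption 1 holds. The mean loss $f$ is the middle term, and $f(0)-\inf f=2G^2/(3L)$.

**The SGD run.** Since $\nabla S=0$ on $\mathbb Z^D$, the $y$-part of $\theta_k$ is $\tau$ times the sum of all increments drawn before step $k$. Let $y_k\in Y$ be this sum modulo $2Q+1$. Let $z^n_k$ be the entry at $y_k$ of node $n$'s table at step $k$.

Call a sample *clean* if no other sample has the same index. Each sample is clean with probability at least $7/8$. Put $m=\lfloor T/2\rfloor$, and consider a clean sample of node $n$ at a step $k\le m$, with index $i$.

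The coordinate $x_i$ is zero before step $k$, and that step sets it to $z^n_kh\tau/(60N)$. At that time, $u=|x_i|/w$ satisfies
$$1\ge u=\frac{h^2\sqrt R}{180N^2Q\sqrt D}\ge\frac1{d^3Q}\ge e^{-hT/20}.$$
Here we used $h\ge1/T$ and $16NT\le d\le e^{hT/120}$.

Each later step preserves the sign of $x_i$ and replaces $u$ by $u+\frac h3\sin u$. This map increases $u$ and preserves $(0,\pi)$. While $u\le1$, it multiplies $u$ by at least $1+h/6$. At least $T/3$ steps remain, and $(1+h/6)^{T/3}\ge e^{hT/20}$. So at time $T$, the coordinate $x_i$ has sign $z^n_k$ and $|x_i|\ge w$.

**Reduction to lookups.** Fix $n\ge2$. Treat all data as shared coins, except node 1's increments at steps $0,\dots,m-1$ and node $n$'s tables at steps $1,\dots,m$. Given the coins, those increments correspond bijectively to $(y_1,\dots,y_m)\in Y^m$.

Letting Alice simulate node 1 and Bob the rest, we obtain the lookup problem with uniform inputs. It has $J=1$, singleton cells, and
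$$\gamma=\ell=\log_2(2Q+1)\ge hT/40\ge64p.$$
Here $A=pdT\le6pDm$ and $K=NpdT$. Condition (3) holds because $t\le T/2+4\log_2d\le T\le D$.

Let $\hat z_k\in\{\pm1\}$ be the sign of the output coordinate $x_i$, where $i$ is the index of node $n$'s sample at step $k$. Lemma 4 gives
$$\mathbb E\sum_{k=1}^m(\hat z_k-z^n_k)^2\ge\Big(1-\frac{2+6p}{\ell}\Big)m-1\ge\frac{3m}4 .$$
So at least $3m/16$ signs are wrong in expectation, and at least $m/16$ are both wrong and clean.

Each wrong clean sign contributes at least $w^2$ to the squared error, and different clean samples use different coordinates. Summing over $n\ge2$,
$$\mathbb E\|\theta^{\rm out}-\theta_T\|^2\ge\frac{(N-1)mw^2}{16}\ge\frac{G^2}{768L^2}>\Big(\frac G{28L}\Big)^2. \qquad∎$$

## Appendix B: Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 1

For $\|v\|\le G$, define
$$\Phi(v)=\sup_{u\in U}\Big[\langle v,u\rangle-H(u)+\frac1{2L}\|v-g(u)\|^2\Big],$$
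and let $\Phi=+\infty$ elsewhere. This function is proper, closed and $1/L$-strongly convex. Its conjugate $\Phi^*$ is therefore convex and $L$-smooth, with gradients in $\mathbb B(G)$.

By (2), the supremum at $v=g(u')$ is attained at $u=u'$. The gradient of that term at this $v$ is $u'$. Hence $u'\in\partial\Phi(g(u'))$, which means $\nabla\Phi^*(u')=g(u')$. ∎

### B.2 Proof of Lemma 2

We use random ball carving [18]. Let $Y_0$ be a maximal 1-separated subset of $\mathbb B(2^J)$. By comparing volumes, $|Y_0|\ge2^{JD}$, and a ball of radius $r$ contains at most $(2r+1)^D$ of its points. Let $\mathcal P_0$ consist of singletons.

Independently for each $1\le j<J$, draw an infinite sequence of independent uniform centers from $\mathbb B(2^J+4^j+2^j)$. Assign each point of $Y_0$ to the first center within distance $4^j+2^j$. Discard the point unless that center is within distance $4^j$. The cells of $\mathcal P_j$ are the sets of surviving points with a common center.

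Each cell has at most $(2\cdot4^j+1)^D\le2^{4jD}$ points. Given survivors in two different cells, the earlier of their centers is within $4^j$ of one and farther than $4^j+2^j$ from the other. So they are more than $2^j$ apart.

A point survives all levels with probability $\prod_{j=1}^{J-1}(1+2^{-j})^{-D}\ge e^{-D}$. Some outcome therefore has at least $2^{(J-2)D}$ survivors. Keep exactly that many. ∎

### B.3 Proof of Lemma 3

The argument uses the density-restoring step of lifting theorems [19, 20].

Follow the protocol, always choosing a bit consistent with at least half of the writer's remaining inputs. This ends in a set $\mathcal A\times\mathcal B$ of inputs with a common transcript, where $\mathcal A$ and $\mathcal B$ have densities at least $2^{-A}$ and $2^{-K}$.

A *pattern* $\pi$ prescribes the cell $c_j(y_k)$ for some set of $|\pi|$ pairs $(k,j)$. Let $\mathcal A_\pi$ be the set of elements of $\mathcal A$ that obey it. Choose $\pi$ to maximize $|\mathcal A_\pi|2^{t|\pi|}$, and call the unprescribed pairs *free*. Maximality has two consequences:

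1. $|\mathcal A_\pi|\ge2^{-tM}|\mathcal A|$.
2. At a free pair, each cell occurs for at most a $2^{-t}$ fraction of $\mathcal A_\pi$.

Let $f_k$ be the number of free pairs with first index $k$. Either $f_k=J$, or some level $j\le f_k$ is prescribed. In both cases, $y_k$ takes at most $2^{\gamma f_kD}$ values on $\mathcal A_\pi$. By the first consequence and (3),
$$\gamma D\sum_kf_k\ge\ell Dm-A-tM\ge\gamma Dm .$$
So there are at least $m$ free pairs.

Pick elements of $\mathcal A_\pi$ greedily. After each pick, delete every element that shares a cell with it at some free pair. By the second consequence, we make at least $2^t/M$ picks. The sets of table entries that they read at free pairs are pairwise disjoint.

At the prescribed pairs, all picks read the same table entries. Fix those entries to their most common joint value in $\mathcal B$. This leaves a set $\mathcal B'$ of density at least $2^{-K-M}$.

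Suppose that for every pick, at least one of the two constant sign assignments to its free entries never occurs in $\mathcal B'$. By disjointness, the density of $\mathcal B'$ is then at most
$$(1-2^{-M})^{2^t/M}\le e^{-(K+M)},$$
a contradiction. So for some pick $y$, there are $\sigma,\sigma'\in\mathcal B'$ that equal $+1$ and $-1$, respectively, on all its free entries. These are the required inputs. ∎

### B.4 Proof of Lemma 4

This is an information-cost argument in the style of [21]. Entropies are in bits.

Let $\Pi$ consist of the shared coins and the transcript. For fixed coins, the inputs that produce a transcript form a product set. So $y$ and $\sigma$ are independent given $\Pi$. Given $\sigma$ and the coins, Alice's bits form a prefix-free description of the transcript. Hence $I(y;\Pi)\le I(y;\Pi\mid\sigma)\le A$, and likewise $I(\sigma;\Pi)\le K$.

For a table entry $e=(k,j,c)$, put
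$$P_e=\Pr[c_j(y_k)=c\mid\Pi],\qquad\mu_e=\mathbb E[\sigma_e\mid\Pi].$$
Call $e$ *light* if $P_e\le2^{-t}$. Let $f_k$ count the levels at which $y_k$ reads a light entry. Let $j_k$ be the least level at which it does not, with $j_k=J$ if there is none. Then $j_k\le f_k$.

For each pair $(k,j)$, fewer than $2^t$ entries are not light. So, given $\Pi$ and $j_k$, the point $y_k$ has at most $2^{t+\gamma j_kD}$ possible values. By (3),
$$H(y_k\mid\Pi)\le\log_2(J+1)+t+\gamma D\,\mathbb Ef_k\le2D+\gamma D\,\mathbb Ef_k .$$
Summing over $k$ and using $H(y\mid\Pi)\ge\ell Dm-A$ gives
$$\mathbb E\sum_kf_k\ge\frac{(\ell-2)m-A/D}\gamma. \tag{6}$$

By conditional independence,
$$\mathbb E\big[\|\hat z-z\|^2\mid\Pi\big]\ge\sum_{e\text{ light}}P_e(1-\mu_e^2)\ge\mathbb E\Big[\sum_kf_k\,\Big|\,\Pi\Big]-2^{-t}\sum_e\mu_e^2 .$$
Pinsker's inequality and the independence of the signs give
$$\sum_e\mathbb E\mu_e^2\le2\sum_eI(\sigma_e;\Pi)\le2I(\sigma;\Pi)\le2K\le2^t .$$
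Taking expectations and applying (6) completes the proof. ∎
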